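# The Memory Cost of Locally Private Online Conformal Prediction on Adaptive Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Private online conformal prediction can be run in one pass, and we ask how much memory that pass needs. We study calibrators that keep one of $m$ states between rounds, protect scores in $[0,1]$ by local differential privacy, and face streams that may depend on the current state. For time-invariant calibrators with long-run coverage and pure $\epsilon$-privacy, we determine the optimal long-run pinball regret exactly, for every $m\ge2$ and $\epsilon>0$. Access to the round number improves it by a factor that tends to two as $m$ grows. With Gaussian noise of any variance, the time-invariant optimum equals the non-private one. We then treat $K$ groups with private membership, where $K$ is a power of two. For $\epsilon\le1$, small $r$ and a sufficiently long horizon $T$, regret $rT$ and per-group coverage deviation $rT/K$ take $K\log_2(\sqrt K/(\epsilon r))\pm O(K)$ bits. Under $\mu$-Gaussian privacy the same statement holds with $\epsilon=\mu\sqrt{\log T}$.

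## 1. Introduction

Online conformal prediction adjusts a threshold on non-conformity scores so that a fraction $1-\alpha$ of the prediction sets cover their targets. Zhang et al. (2025a) make this adjustment private by adding Laplace or Gaussian noise to each coverage indicator. Their algorithm stores a few real numbers and never revisits old data, and they list this saving of space among their main contributions.

A real implementation stores finitely many bits, which raises two questions. 1. **Memory**: how accurate can a locally private calibrator with a given number of states be? 2. **Choice of noise**: do Laplace and Gaussian noise, which are interchangeable in that algorithm, need the same memory?

In this paper, we answer both questions for scores in $[0,1]$ and adaptive streams, meaning that the next record may depend on the calibrator's states so far. This is a natural model for the algorithm above, whose state is a function of reports that are treated as public. Our lower bounds allow arbitrary locally private reports and arbitrary randomized updates. Our **contributions** are the following.

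- **An exact trade-off**: For time-invariant $m$-state calibrators with long-run coverage and pure local privacy, we give the optimal pinball regret in closed form. A counter driven by Laplace reports approaches it arbitrarily closely. Driven by Gaussian reports, the same counter approaches the non-private optimum.

- **The value of a clock**: Under pure local privacy, free access to the round number halves the optimal regret as $m\to\infty$.

- **Heteroscedastic groups**: For $K$ private groups, with $K$ a power of two, $\epsilon\le1$ and a sufficiently long horizon, we determine the memory to within $O(K)$ bits. At a fixed privacy level and fixed small error it is $(\tfrac12+o(1))K\log_2K$ bits. Without privacy, $O(K)$ bits suffice.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 treats a single threshold, and Section 5 treats groups. Section 6 evaluates the exact formula. All proofs are in Appendix B.

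## 2. Related Work

Long-run coverage on arbitrary streams goes back to Gibbs & Candès (2021), and Angelopoulos et al. (2023) obtain it by gradient steps on the threshold. Coverage alone can be met by alternating empty and full sets, so we also require small pinball regret, as Podkopaev et al. (2024) do. Liu et al. (2026) and Gui et al. (2026) relate coverage to regret and to statistical efficiency. Locally private methods with a constant number of real registers are given by Zhang et al. (2025a) and, using randomized binary reports, by Zhang et al. (2025b). We know of no earlier memory lower bound for locally private online conformal prediction.

The closest ideas come from finite-memory statistics. Hellman & Cover (1970) show that the best time-invariant test between two i.i.d. sources depends only on the extreme likelihood ratios. It is approached by a counter that moves only on extreme observations. Algorithm 1 borrows this device, and our contrast between Laplace and Gaussian noise reflects their contrast between bounded and unbounded ratios. Their bound already suggests the order $1/(\epsilon m)$ for one threshold. However, it fails once a clock is allowed (Cover, 1969), and it is uninformative for exponentially many states. Without privacy, Leighton & Rivest (1986) obtain the order $1/m$ for estimating a probability, and Meron & Feder (2004) study finite-state regret on individual sequences.

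Dinur et al. (2023) and Epasto et al. (2026) prove space lower bounds for central privacy, the former under cryptographic assumptions and the latter at the user level. Streams that observe an algorithm's state are called white-box adversarial by Ajtai et al. (2022). Our group algorithm uses the Hadamard encoding from private frequency estimation (Bassily et al., 2017; Acharya et al., 2019).

## 3. Preliminary

Fix $\alpha\in(0,1/2)$ and put $\tau=1-\alpha$. Record $t$ consists of a group $G_t\in[K]$ and a score $S_t\in[0,1]$. The setting of Zhang et al. (2025a) is $K=1$. Logarithms are natural unless a base is shown.

**Definition 3.1.** An *$m$-state calibrator* has a state $I_t\in[m]$, with $I_1$ fixed. In round $t$ it publishes thresholds $q_t(I_t)\in\mathbb R^K$. The coverage indicator is
$$B_t=\mathbf 1\{S_t\le q_{t,G_t}(I_t)\},$$
and the next state is drawn from a law $P_t(\cdot\mid I_t,G_t,S_t)$. The calibrator is *time-invariant* if $q_t$ and $P_t$ do not depend on $t$. When such dependence is allowed, we say that it has a *clock*.

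The calibrator is *$\epsilon$-LDP* if $P_t(j\mid i,g,s)\le e^\epsilon P_t(j\mid i,g',s')$ for all arguments. It is *$\mu$-GDP* if any two such laws with the same $t,i$ are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ (Dong et al., 2022).

By post-processing, every protocol that updates its state from locally private reports satisfies this definition. Only the $\log_2m$ bits kept between rounds are charged. In particular, any finite-precision implementation of the algorithm of Zhang et al. (2025a) is a calibrator with a clock.

**Definition 3.2.** An *adaptive stream* chooses $(G_t,S_t)$ from the earlier records and $I_1,\dots,I_t$. With the pinball loss $\ell(q,s)=(\mathbf 1\{s\le q\}-\tau)(q-s)$, define
$$\mathrm{Reg}_T=\sup_{\text{streams}}\ \sup_{v\in[0,1]^K}\mathbb E\sum_{t\le T}\big[\ell(q_{t,G_t}(I_t),S_t)-\ell(v_{G_t},S_t)\big],$$
$$\mathrm{Cov}_T=\sup_{\text{streams}}\ \max_{g}\ \mathbb E\Big|\sum_{t\le T}\mathbf 1\{G_t=g\}(B_t-\tau)\Big|.$$
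A calibrator is *valid* if $\mathrm{Cov}_T=o(T)$. Its *long-run regret* is $\limsup_T\mathrm{Reg}_T/T$.

The single-threshold results are expressed through the constants
$$\kappa_+=\frac{e^\epsilon-1}{\tau e^\epsilon+\alpha},\qquad \kappa_-=\frac{e^\epsilon-1}{\alpha e^\epsilon+\tau},\qquad \kappa=\kappa_++\kappa_-. \tag{1}$$
They satisfy $\kappa_+\kappa_-/\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. Also, $\kappa\sim2\epsilon$ as $\epsilon\to0$, and $\kappa\to1/(\alpha\tau)$ as $\epsilon\to\infty$. We write $Pf$ for the mean of $f$ under a law $P$.

**Lemma 3.3.** *Let $P^0,P^1$ be next-state laws for two records at the same time and state.*

1. *Under $\epsilon$-LDP, let $f\ge0$, $D_b=P^bf$ and $\bar D=\tau D_1+\alpha D_0$. Then $-\kappa_-\bar D\le D_1-D_0\le\kappa_+\bar D$.*

2. *Let $T\ge3$. Assume either $\epsilon$-LDP, or $\mu$-GDP with $\mu\le1$ and $\epsilon:=\mu\sqrt{\log T}$. For $p=2+(\log T)/(1+\epsilon)$,*
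$$\|dP^1/dP^0-1\|_{L^p(P^0)}\le\sqrt2\,\epsilon e^{\epsilon}.$$

## 4. Finite-memory private conformal prediction

Throughout this section $K=1$. Up to a known shift, the report of Zhang et al. (2025a) is $U_t=B_t+Z_t$, with independent symmetric noise $Z_t$. Algorithm 1 uses only the two tails of this report.

Choose a cutoff $z\ge0$, and define $\pi$ and $\epsilon$ by
$$\pi=\Pr(Z_t\ge z),\qquad e^{-\epsilon}\pi=\Pr(Z_t\ge z+1). \tag{2}$$
For Laplace noise of scale $1/\epsilon$ we take $z=0$. For Gaussian noise, the $\epsilon$ in (2) is only a tuning parameter, and it tends to infinity with $z$. Put
$$\lambda=\pi(1-e^{-\epsilon}),\qquad R_m(\epsilon)=\frac1{(m-2)\kappa+1/(\alpha\tau)}. \tag{3}$$

---

**Algorithm 1** Tail counter

**Input:** $m\ge2$; a cutoff $z$; a small $\xi>0$. Let $R=R_m(\epsilon)$ and $c_i=R/\tau+(i-1)\kappa R$.

**Thresholds:** $q(1)=-\xi$, $q(m)=1$, and $q(i)=c_{i-1}+\kappa_-R$ for $1<i<m$.

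Start in state 1. In each round, publish $q(I_t)$ and stay put except for these moves:

- In state $1$, move up by one with probability $\lambda\tau$.
- In state $m$, move down by one with probability $\lambda\alpha$.
- In any other state, read $U_t$. If $U_t\le-z$, move up by one with probability $\kappa_-/\kappa$. If $U_t\ge1+z$, move down by one with probability $\kappa_+/\kappa$.

---

With a clock, the grid of thresholds can move from round to round. Algorithm 2 is gradient descent with randomized response, stored on such a grid.

---

**Algorithm 2** Counter on a moving grid

**Input:** $m\ge6$; $\epsilon>0$; a small $\xi>0$. Let $\Delta=1/(m-5)$, $\bar u=\kappa_-/\kappa$ and $\eta=\Delta\kappa_+\kappa_-/\kappa$.

**States at time $t$:** the points of $\Delta((t-1)\bar u+\mathbb Z)$ in $[-\Delta,1+\Delta]$, and the two endpoints $-2\Delta$ and $1+2\Delta$.

Start at $\theta_1=0$. In round $t$:

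1. Publish $\min(\theta_t,1)$ if $\theta_t\ge0$, and $-\xi$ otherwise.
2. At an endpoint, where $B_t$ is known, set $\theta'=\theta_t+\eta(\tau-B_t)$. Elsewhere, read a bit $U_t$ that equals $B_t$ with probability $e^\epsilon/(1+e^\epsilon)$, and set $\theta'=\theta_t+\Delta(\bar u-U_t)$.
3. Obtain $\theta_{t+1}$ by rounding $\theta'$, without bias, to its neighbors among the states at time $t+1$.

---

**Theorem 4.1.** *Let $m\ge2$. Consider valid, time-invariant, $m$-state calibrators on adaptive streams.*

1. *Under $\epsilon$-LDP, the infimum of the long-run regret is exactly $R_m(\epsilon)$.*
2. *Under $\mu$-GDP, for any $\mu>0$, the infimum is $\alpha\tau/(m-1)$. This is also the infimum without privacy.*

*Algorithm 1 approaches these values with Laplace and Gaussian reports, respectively. Its empirical coverage converges to $1-\alpha$ almost surely on every adaptive stream.*

For small $\epsilon$ and small target regret, pure privacy therefore multiplies the number of states by about $1/(2\epsilon\alpha\tau)$. Gaussian noise avoids this cost, but only by waiting for rare reports. Theorem 5.1 shows how much of that advantage remains at a finite horizon.

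**Theorem 4.2.** *Let $m\ge6$. Among valid $\epsilon$-LDP $m$-state calibrators with a clock, the infimum $R^{\mathrm{clock}}_m(\epsilon)$ of the long-run regret on adaptive streams satisfies*
$$\frac1{2\,(m\kappa+1/(\alpha\tau))}\le R_m^{\mathrm{clock}}(\epsilon)\le\frac1{2(m-5)\kappa}.$$
*Hence $R^{\mathrm{clock}}_m(\epsilon)/R_m(\epsilon)\to1/2$ as $m\to\infty$ with $\epsilon,\alpha$ fixed.*

**Remark 4.3.** All our private lower bounds follow one plan. The coverage and regret guarantees give each state a potential that is affine in the comparator $v$. We assign each $v$ to a state of least potential. Privacy limits the size of the set assigned to any one state, and these sets must cover all comparators.

## 5. Finite-memory private calibration of heteroscedastic groups

When the spread of the scores differs between groups, each group needs its own threshold. Definition 3.1 protects group membership as well as the score.

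Call a calibrator *$r$-accurate at horizon $T$* if
$$\mathrm{Reg}_T\le rT\qquad\text{and}\qquad \mathrm{Cov}_T\le rT/K.$$
For groups of equal size, the second condition says that each group's empirical coverage has expected error at most $r$. Let $m^\ast$ be the least number of states of an $r$-accurate private calibrator, with a clock allowed.

**Theorem 5.1.** *Let $0<r\le\alpha/36$. Impose either $\epsilon$-LDP, or $\mu$-GDP with $\mu\le1$ and $\epsilon:=\mu\sqrt{\log T}$. Put $\epsilon'=\min(\epsilon,1)$. On adaptive streams, the following hold.*

1. *If $T\ge2K/r$, then for a constant $c_\alpha>0$ depending only on $\alpha$,*
$$m^\ast\ge\Big(\frac{c_\alpha\sqrt K}{\epsilon e^{3\epsilon}r}\Big)^K.$$

2. *If $K$ is a power of two and $T\ge(10K/(\epsilon'r))^6$, then the time-invariant Algorithm 3 in Appendix A gives*
$$m^\ast\le\Big(\frac{19\sqrt K}{\epsilon'r}\Big)^K.$$

Under the conditions of part 2, the memory in bits is therefore
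$$\log_2m^\ast=K\log_2\frac{\sqrt K}{\epsilon r}\pm O_\alpha\big(K(1+\epsilon)\big).$$
For fixed $\epsilon$ and $r$, this is $(\tfrac12+o(1))K\log_2K$. The same leading term holds for Gaussian privacy with fixed $\mu\le1$ and $r$, provided $T$ is also at most polynomial in $K$.

**Remark 5.2.** Without privacy, $K\log_2(1/r)+O(K)$ bits suffice at these horizons. Run one noiseless copy of Algorithm 1 per group, with $\lambda=1$, $\kappa_+=1/\tau$, $\kappa_-=1/\alpha$ and $n=\lceil1/r\rceil+1$ states. The proof of Theorem 4.1 gives $\mathrm{Reg}_T\le(r/4+\xi)T+Kn$ and $\mathrm{Cov}_T\le n+\sqrt T$. Thus, at fixed $\epsilon$ and $r$, local privacy multiplies the number of bits by a factor of order at least $\log K$.

## 6. Numerical illustration

Table 1 evaluates Theorem 4.1 and involves no simulation. It includes the three Laplace budgets used in the simulations of Zhang et al. (2025a).

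*Table 1.* Least number of states of a valid time-invariant calibrator with long-run regret below $10^{-3}$, for $\alpha=0.1$.

| Privacy | None, or any $\mu$-GDP | $\epsilon=2$ | $\epsilon=1$ | $\epsilon=0.5$ | $\epsilon=0.1$ |
|---|---|---|---|---|---|
| $\kappa$ | 11.11 | 4.845 | 2.141 | 1.019 | 0.2002 |
| States | 92 | 207 | 464 | 973 | 4943 |

## 7. Conclusion

We studied the memory needed for locally private online conformal prediction with bounded scores and adaptive streams. For one threshold under pure privacy, the answer is exact without a clock and asymptotically exact with one. For $K$ private groups, under the conditions of Theorem 5.1 with $\epsilon\le1$, it is tight to $O(K)$ bits.

Our private lower bounds use streams that observe the state. They do not determine the optimum for streams fixed in advance. The sharp dependence on large $\epsilon$ in Theorem 5.1 also remains open.

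## Impact Statement

This work is theoretical and may guide the choice of numerical precision and noise in private calibration. Its privacy guarantees concern individual scores and group labels. A predictor trained on the same records needs separate protection.

# Appendix

## A. Algorithm for private groups

Let $H$ be a $K\times K$ Hadamard matrix, so its entries are $\pm1$ and $HH^\top=K\,\mathrm{Id}$. Let $w=\epsilon'r/(6K)$. Under $\epsilon$-LDP, use Laplace noise of scale $1/\epsilon$ and $z=0$. Under $\mu$-GDP, use $N(0,\mu^{-2})$ noise and $z=\sqrt{\log T}/\mu$.

---

**Algorithm 3** Counter on a Hadamard lattice

Start at $\theta_1=0\in\mathbb R^K$. In round $t$:

1. Publish the thresholds $\theta_t$.
2. The user draws $k$ uniformly from $[K]$, and then a bit $A_t$ with mean $(1+(\tau-B_t)H_{G_t,k})/2$. The user reports $k$ and $U_t=A_t+Z_t$.
3. Put $\sigma=\mathbf 1\{U_t\ge1+z\}-\mathbf 1\{U_t\le-z\}$ and $\theta'=\theta_t+w\sigma H_{\cdot,k}$.
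4. Obtain $\theta_{t+1}$ from $\theta'$ by subtracting $Kw$ from every coordinate above $2$ and adding $Kw$ to every coordinate below $-1$.

---

## B. Proofs

We use four standard results.

- **(F1)** Consider a finite Markov decision process in which every deterministic stationary policy is irreducible, with reward $f$. There are a number $R$ and a function $\Phi$ such that $R+\Phi(i)=\max_a[f(i,a)+P^a\Phi(i)]$ for all $i$. A policy attaining these maxima has average reward $R$ (Puterman, 1994, Section 8.4).

- **(F2)** Two laws that are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ are the images of these normal laws under a common Markov kernel (Blackwell's theorem; see Dong et al., 2022).

- **(F3)** For standard normal $Z$ and $p\ge2$, $\|e^{\mu Z-\mu^2/2}-1\|_p^2\le e^{(p-1)\mu^2}-1$. This is Gaussian $(2,p)$-hypercontractivity (Nelson, 1973) applied to $e^{\nu Z-\nu^2/2}-1$ with $\nu=\mu\sqrt{p-1}$.

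- **(F4)** If $W$ is uniform on a symmetric convex body, then $(\mathbb E\langle n,W\rangle^2)^{1/2}\le C\,\mathbb E|\langle n,W\rangle|$ for every vector $n$, with $C$ universal (Borell's lemma; Milman & Schechtman, 1986, Appendix III).

By convexity, with $b=\mathbf 1\{s\le q\}$,
$$\ell(q,s)-\ell(v,s)\le(b-\tau)(q-v). \tag{4}$$
For $v\in[0,1]$, equality holds in two cases: $s=0$ with $q\ge0$, where $b=1$, and $s=1$ with $q<1$, where $b=0$. We call these records the *admissible actions*, and denote them by $a=(g,b)$, or by $b$ when $K=1$. Each group always has an admissible action. It has both exactly when its threshold lies in $[0,1)$.

**Proof of Lemma 3.3.** **1.** Since $D_1\le e^\epsilon D_0$, we have $D_0\ge(D_1-D_0)/(e^\epsilon-1)$. Thus
$$\bar D=D_0+\tau(D_1-D_0)\ge(D_1-D_0)/\kappa_+.$$
The other inequality follows in the same way from $D_0\le e^\epsilon D_1$.

**2.** Under $\epsilon$-LDP, $|dP^1/dP^0-1|\le e^\epsilon-1\le\epsilon e^\epsilon$. Under $\mu$-GDP, (F2) makes $dP^1/dP^0$ a conditional expectation of $e^{\mu Z-\mu^2/2}$. Since $\mu\le\min(1,\epsilon)$,
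$$(p-1)\mu^2=\mu^2+\frac{\epsilon^2}{1+\epsilon}\le2\min(\epsilon^2,\epsilon).$$
Jensen's inequality, (F3) and $e^x-1\le xe^x$ give the claim. $\square$

**Proof of Theorem 4.1.** **1. The counter.** In a state $1<i<m$, let $u_b$ and $d_b$ be the probabilities of moving up and down when $B_t=b$. By (2),
$$u_0=\pi\kappa_-/\kappa,\quad u_1=e^{-\epsilon}u_0,\quad d_1=\pi\kappa_+/\kappa,\quad d_0=e^{-\epsilon}d_1.$$
Substituting $\kappa_-/\kappa=(\tau e^\epsilon+\alpha)/(e^\epsilon+1)$ and $\kappa_+/\kappa=(\alpha e^\epsilon+\tau)/(e^\epsilon+1)$ gives
$$u_b-d_b=\lambda(\tau-b),\qquad u_b\kappa_++d_b\kappa_-=\lambda. \tag{5}$$
The mean move is also $\lambda(\tau-B_t)$ in states $1$ and $m$. Hence $I_{T+1}-\lambda\sum_{t\le T}(\tau-B_t)$ is a martingale with bounded increments. Since $I_t$ is bounded, coverage converges to $\tau$ almost surely, and $\mathrm{Cov}_T\le(m+\sqrt T)/\lambda$.

For $v\in[0,1]$, put $\Psi_v(i)=\lambda^{-1}\sum_{j<i}(c_j-v)$. For $1<i<m$ we have $c_i=q(i)+\kappa_+R$ and $c_{i-1}=q(i)-\kappa_-R$. By (5), the mean increment of $\Psi_v$ is
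$$\lambda^{-1}\big[u_b(c_i-v)-d_b(c_{i-1}-v)\big]=R-(b-\tau)(q(i)-v).$$
By (3), $c_1=R/\tau$ and $c_{m-1}=1-R/\alpha$. So the mean increment has the same form in state $m$, and also in state $1$ if $q(1)$ is replaced by $0$. Summing over rounds and using (4) gives
$$\mathrm{Reg}_T\le(R_m(\epsilon)+\xi)T+m/\lambda.$$
Letting $\xi\to0$ proves the upper bound in part 1. With Gaussian noise, letting $z\to\infty$ as well sends $R_m(\epsilon)$ to $\alpha\tau/(m-1)$. Privacy holds in both cases by post-processing.

**2. The lower bound without privacy.** Validity on the constant streams $0$ and $1$ forces one threshold below $0$ and one at or above $1$. So some interval $(y,y')\subset(0,1)$ of length at least $1/(m-1)$ contains no threshold. On the constant stream $s=y+\alpha(y'-y)$, every round has loss at least $\alpha\tau(y'-y)$, while the comparator $s$ has loss zero. This completes part 2.

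**3. Two potentials.** Take a valid, time-invariant, $\epsilon$-LDP calibrator, and restrict the stream to admissible actions. The support of a transition does not depend on the action. The state therefore eventually enters a closed communicating class, on which every stationary policy is irreducible. Fix such a class that is reachable from $I_1$.

By validity, every deterministic stationary policy on this class has average coverage $\tau$. Applying (F1) with reward $b-\tau$ gives a function $h$ with $h(i)-(b-\tau)-P^bh(i)\ge0$. Under the stationary law of any such policy, these gaps average to zero. That law has full support, and every admissible pair $(i,b)$ is used by some policy. Hence
$$P^bh(i)-h(i)=\tau-b\quad\text{for all admissible }(i,b). \tag{6}$$
At a minimizer of $h$, (6) rules out $b=1$, so its threshold is negative. At a maximizer, (6) rules out $b=0$, so its threshold is at least $1$. Thus at most $m-2$ states in the class have thresholds in $[0,1)$.

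Apply (F1) again, now with reward $(b-\tau)q(i)$, to obtain $R$ and $\Phi$. This reward is the regret against $v=0$. A stream can use the maximizing policy in whichever class is entered, so it suffices to prove $R\ge R_m(\epsilon)$.

**4. Covering the comparators.** Put $\Phi_v=\Phi-vh$. Let $J_i$ be the set of $v\in[0,1]$ for which $i$ minimizes $\Phi_v$ over the class. These sets cover $[0,1]$.

Fix $i$, and write $D_b(v)=P^b\Phi_v(i)-\Phi_v(i)$. By (6) and the optimality equation,
$$D_b(v)=D_b(0)+(b-\tau)v\le R-(b-\tau)(q(i)-v). \tag{7}$$
For $v\in J_i$, $D_b(v)$ is the $P^b$-mean of the nonnegative function $\Phi_v-\Phi_v(i)$. There are three cases.

- If $q(i)<0$, then (7) with $b=0$ gives $J_i\subset[0,R/\tau]$.
- If $q(i)\ge1$, then (7) with $b=1$ gives $J_i\subset[1-R/\alpha,1]$.
- Otherwise, (7) gives $\tau D_1+\alpha D_0\le R$. By Lemma 3.3, $D_1-D_0\in[-\kappa_-R,\kappa_+R]$ on $J_i$. By (7), $D_1-D_0$ has slope one in $v$, so $J_i$ has length at most $\kappa R$.

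In each case a nonempty $J_i$ implies $R\ge0$. Adding lengths gives
$$1\le R/\tau+R/\alpha+(m-2)\kappa R,$$
which is $R\ge R_m(\epsilon)$. $\square$

The remaining lower bounds use a finite-horizon version of these potentials.

**Lemma B.1.** *Fix a calibrator with a clock, a horizon $T$ and $L\ge2$. There are functions $\Phi_t(i,v)$, affine in $v\in\mathbb R^K$ and with partial derivatives bounded by $T$ in absolute value, that have the following properties. Put $\phi_t=\min_i\Phi_t(i,\cdot)$ and $\rho_t=\phi_t-\phi_{t+1}$, and let $v\in[0,1]^K$.*

1. *We have $\rho_t(v)\ge0$ and $\sum_{t\le T}\rho_t(v)\le\mathrm{Reg}_T+LK\,\mathrm{Cov}_T$.*

2. *Let $i$ attain $\phi_t(v)$ and let $q=q_t(i)$. If $q_g<0$, then $\rho_t(v)\ge\tau v_g$. If $q_g\ge1$, then $\rho_t(v)\ge\alpha(1-v_g)$.*

3. *For the same $i$, suppose $q_g\in[0,1)$. Let $P^{g,b}$ be the next-state laws at $(t,i)$, and put $D_{g,b}(v)=P^{g,b}\Phi_{t+1}(\cdot,v)-\phi_{t+1}(v)$. Then $D_{g,1}-D_{g,0}$ is affine, and with $e_g$ the $g$-th basis vector,*
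$$\tau D_{g,1}(v)+\alpha D_{g,0}(v)\le\rho_t(v),\qquad \|\nabla(D_{g,1}-D_{g,0})-e_g\|_1\le\frac{2\rho_t(v)}{\alpha(L-1)}.$$

**Proof.** Consider the rewards $(b-\tau)q_{t,g}(i)$ and $\pm(b-\tau)\mathbf 1\{g=k\}$ for $k\in[K]$. Let $V^0_t(i)$ and $V^{\pm k}_t(i)$ be their largest expected totals over rounds $t,\dots,T$, starting from $i$ and using admissible actions. All values are zero at time $T+1$. Define
$$\Phi_t(i,v)=V_t^0(i)+\sum_{k=1}^K\Big[\frac{L-v_k}2V_t^{+k}(i)+\frac{L+v_k}2V_t^{-k}(i)\Big].$$
The derivative bound follows from $|V_t^{\pm k}|\le T$. Also,
$$\sum_t\rho_t(v)=\phi_1(v)\le\Phi_1(I_1,v)\le\mathrm{Reg}_T+LK\,\mathrm{Cov}_T.$$

Each value is at least the immediate reward of an admissible action $a=(g,b)$ plus the expected next value. The weights above are nonnegative on $[-L,L]^K$. Hence the affine function
$$s_a(v)=\Phi_t(i,v)-P^a\Phi_{t+1}(\cdot,v)-(b-\tau)(q_g-v_g)$$
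is nonnegative on that cube. Evaluating it at $v-(L-1)\operatorname{sign}(\nabla s_a)$ shows that $s_a(v)\ge(L-1)\|\nabla s_a\|_1$ for $v\in[0,1]^K$.

Define $D_a\ge0$ as in part 3 for every admissible $a$. When $i$ attains $\phi_t(v)$,
$$\rho_t(v)=s_a(v)+D_a(v)+(b-\tau)(q_g-v_g).$$
This gives part 2. If $q_g\in[0,1)$, averaging over the two actions with weights $\tau$ and $\alpha$ gives
$$\rho_t(v)=\tau(s_{g,1}+D_{g,1})(v)+\alpha(s_{g,0}+D_{g,0})(v).$$
This proves the first inequality of part 3 and shows that $s_{g,b}(v)\le\rho_t(v)/\alpha$. In every case $\rho_t(v)\ge0$. The gradient bound follows from the identity $D_{g,1}-D_{g,0}=v_g-q_g+s_{g,0}-s_{g,1}$, which holds on all of $\mathbb R^K$. $\square$

**Proof of Theorem 4.2.** **1. Lower bound.** Take $L$ large enough that $\zeta=2/(\alpha(L-1))<1$. Fix $t$ and $y\in[0,1]$, and consider the $v\in[0,1]$ with $\rho_t(v)\le y$.

By Lemma B.1(2), those with a minimizing state whose threshold is outside $[0,1)$ have total measure at most $y/\tau+y/\alpha$. Now take any other state that is minimizing at one such $v$. By Lemma B.1(3), its function $D_1-D_0$ has slope at least $1-\zeta$. By Lemma 3.3, this function lies in $[-\kappa_-y,\kappa_+y]$ at each such $v$ where the state is minimizing.

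Thus $\{\rho_t\le y\}$ has measure at most $Ny$, where $N=m\kappa/(1-\zeta)+1/(\alpha\tau)\ge1$. It follows that
$$\int_0^1\rho_t(v)\,dv\ge\int_0^{1/N}(1-Ny)\,dy=\frac1{2N}.$$
Summing over $t$ gives $\mathrm{Reg}_T+L\,\mathrm{Cov}_T\ge T/(2N)$. Divide by $T$, let $T\to\infty$, and then let $L\to\infty$.

**2. Upper bound.** Algorithm 2 is $\epsilon$-LDP and has at most $1/\Delta+5=m$ states. Since
$$\mathbb E[U_t\mid B_t]=\frac{1+(e^\epsilon-1)B_t}{e^\epsilon+1},\qquad \bar u=\frac{1+(e^\epsilon-1)\tau}{e^\epsilon+1},$$
its mean move is $\eta(\tau-B_t)$. The state is bounded, so $\mathrm{Cov}_T=O(\sqrt T)$ and $\mathbb E\sum_{t\le T}(B_t-\tau)=O(1)$, uniformly over streams.

Let $\bar\theta$ denote $\theta$ clipped to $[0,1]$, and choose $\psi_v$ with $\psi_v'(\theta)=\bar\theta-v$. Rounding occurs only between two negative states or between two states above $1$. On these ranges $\psi_v$ is affine, so rounding preserves its mean. As $\psi_v'$ is 1-Lipschitz, the mean increment of $\psi_v(\theta_t)$ is at most
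$$-\eta(B_t-\tau)(\bar\theta_t-v)+\tfrac12\Delta^2\,\mathbb E[(\bar u-U_t)^2\mid B_t].$$
At an endpoint the bound holds even without the nonnegative last term.

The conditional expectation is affine in $B_t$, and its value at $\tau$ is $\bar u(1-\bar u)$. Summing and using (4), the long-run regret is at most
$$\frac{\Delta^2\bar u(1-\bar u)}{2\eta}+\xi=\frac{\Delta}{2\kappa}+\xi.$$
Let $\xi\to0$. $\square$

**Proof of Theorem 5.1.** Below, $C$ denotes constants that depend only on $\alpha$.

**1. One state serves many comparators.** Take an $r$-accurate $m$-state calibrator and apply Lemma B.1 with $L=2$. Then $\sum_t\rho_t\le3rT$. Hence, for some $t$, the average of $\rho_t$ over $Q=[1/4,3/4]^K$ is at most $3r$. By Markov's inequality, $\rho_t\le6r$ on at least half of $Q$. So there is a state $i$ for which
$$\mathcal A=\{v\in Q:\rho_t(v)\le6r,\ \Phi_t(i,v)=\phi_t(v)\}$$
has volume at least $4^{-K}/m$.

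Since $6r<\alpha/4$, Lemma B.1(2) shows that all $2K$ actions are admissible at $(t,i)$. Put $\beta=6r/\alpha\le1/6$. By Lemma B.1(3), $D_a\le\beta$ on $\mathcal A$ for every action $a$.

Let $M$ be the matrix whose row $g$ is $\nabla(D_{g,1}-D_{g,0})$. By the same lemma, every row of $M-\mathrm{Id}$ has $\ell_1$ norm at most $1/3$. All eigenvalues of $M$ therefore have modulus at least $2/3$, and
$$|\det M|\ge(2/3)^K. \tag{8}$$

**2. A convex body containing a translate of $\mathcal A$.** Fix an action $\ast$. Write $\mathbb E_\ast$ for expectation over the next state $j\sim P^\ast$, and define
$$n_j=\nabla\Phi_{t+1}(j,\cdot)-\mathbb E_\ast\nabla\Phi_{t+1},\qquad \omega_j=\Big(\frac{P^{g,1}(j)-P^{g,0}(j)}{P^\ast(j)}\Big)_{g\in[K]}.$$
Under either privacy notion all these laws have the same support. Since $\mathbb E_\ast\omega_j=0$, we have $M=\mathbb E_\ast[\omega_jn_j^\top]$.

For $v\in\mathcal A$, the variable $\Phi_{t+1}(j,v)-\phi_{t+1}(v)$ is nonnegative and has mean at most $\beta$. Its centered version thus has $L^1$ norm at most $2\beta$. For $v,v'\in\mathcal A$, the difference of the two centered versions is $\langle n_j,v-v'\rangle$. Hence a translate of $\mathcal A$ lies in the symmetric convex body
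$$\mathcal B=\{u\in[-1,1]^K:\ \mathbb E_\ast|\langle n_j,u\rangle|\le4\beta\}.$$

Let $W$ be uniform on $\mathcal B$, with covariance $\Sigma$. The Gaussian law maximizes entropy for a given covariance, so
$$\operatorname{vol}(\mathcal A)\le\operatorname{vol}(\mathcal B)\le(2\pi e)^{K/2}\det\Sigma^{1/2}, \tag{9}$$
where $\pi$ has its usual meaning.

**3. Privacy bounds the volume.** Put $N_j=\|\Sigma^{1/2}n_j\|_2=(\mathbb E\langle n_j,W\rangle^2)^{1/2}$. By (F4) and the definition of $\mathcal B$, $\mathbb E_\ast N_j\le Cr$. Also $N_j\le\|n_j\|_1\le2KT$.

Take $p$ from Lemma 3.3. Each coordinate of $\omega_j$ has $L^p(P^\ast)$ norm at most $3\epsilon e^\epsilon$. Since $p\ge2$, Minkowski's inequality bounds the $L^p$ norm of $\|\omega_j\|_2$ by $3\epsilon e^\epsilon\sqrt K$. Hölder's inequality gives
$$\mathbb E_\ast[\|\omega_j\|_2N_j]\le3\epsilon e^\epsilon\sqrt K\,(Cr)^{1-1/p}(2KT)^{1/p}\le C\epsilon e^{3\epsilon}r\sqrt K.$$
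The last step uses $2KT/r\le T^2$ and $T^{2/p}\le e^{2+2\epsilon}$.

The left side bounds the sum of the singular values of $M\Sigma^{1/2}=\mathbb E_\ast[\omega_j(\Sigma^{1/2}n_j)^\top]$. By the arithmetic–geometric mean inequality,
$$|\det(M\Sigma^{1/2})|^{1/K}\le C\epsilon e^{3\epsilon}r/\sqrt K.$$
Together with (8) and (9), this yields
$$4^{-K}/m\le\operatorname{vol}(\mathcal A)\le\big(C\epsilon e^{3\epsilon}r/\sqrt K\big)^K,$$
which proves part 1.

**4. Privacy and memory of Algorithm 3.** The index $k$ is independent of the record, and the rest of the report is a bit plus calibrated noise. The algorithm therefore has the required privacy.

Since $HH^\top=K\,\mathrm{Id}$, the lattice $wH\mathbb Z^K$ contains $Kw\mathbb Z^K$. So the state stays in $wH\mathbb Z^K\cap[-1,2]^K$. Each half-open, axis-parallel cube of side $Kw$ contains $K^K/|\det H|=K^{K/2}$ lattice points. The box $[-1,2]^K$ is covered by at most $(3/(Kw)+1)^K\le(19/(\epsilon'r))^K$ such cubes. This gives the stated number of states.

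**5. Accuracy of Algorithm 3.** Let $\pi_+=\Pr(Z_t\ge z)$ and $\pi_-=\Pr(Z_t\ge z+1)$. In both privacy models,
$$\pi_-\le e^{-\epsilon}\pi_+,\qquad \pi_+\ge T^{-2/3}.$$
For Laplace noise, $\pi_+=1/2$ and $\pi_-=e^{-\epsilon}/2$. For Gaussian noise, let $\bar F$ be the standard normal tail and $x=\sqrt{\log T}$. Then $\bar F(x+\mu)\le e^{-\mu x}\bar F(x)$ and $\bar F(x)\ge e^{-x^2/2}/(6x)$, which suffice because $T^{1/6}\ge720$.

Put $\eta=w(\pi_+-\pi_-)$. By orthogonality of the rows of $H$, the conditional mean of $\theta'-\theta_t$ is $\eta(\tau-B_t)e_{G_t}$. Each coordinate of this move has conditional second moment
$$\nu=w^2(\pi_++\pi_-)\le\eta w\coth(\epsilon'/2)\le\frac{3\eta w}{\epsilon'}=\frac{\eta r}{2K}.$$
Moreover $\eta\ge w\pi_+\epsilon'/2$, so the assumption on $T$ gives $1/\eta\le rT/(8K)$.

Since $Kw\le1$, the corrections in line 4 of the algorithm cannot increase the distance to any $v\in[0,1]^K$. Expanding $\|\theta'-v\|_2^2$, summing, and using (4) gives
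$$\mathrm{Reg}_T\le\frac{K+K\nu T}{2\eta}\le rT.$$

For coverage, fix $g$ and consider $\operatorname{dist}(\theta_{t,g},[0,1])^2$, which starts at zero. Outside $[0,1]$, the mean move of coordinate $g$ is zero or points toward that interval. Line 3 therefore raises this potential by at most $\nu$ in expectation. Each correction of coordinate $g$ in line 4 lowers it by at least $Kw$. Hence these corrections have expected total length at most $\nu T$.

Finally, $\theta_{T+1,g}\in[-1,2]$ is the sum of three terms: the drift $\eta\sum_t\mathbf 1\{G_t=g\}(\tau-B_t)$, the corrections, and a martingale of variance at most $\nu T$. Therefore
$$\mathrm{Cov}_T\le\frac{2+\nu T+\sqrt{\nu T}}{\eta}\le\frac{rT}{4K}+\frac{rT}{2K}+\frac{rT}{4K}=\frac{rT}{K}.\qquad\square$$
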